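# The Extremal Spectrum and Effective Sample Size of Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression tree with $N$ leaves is a projection of rank at most $N$, whereas a Random Forest, being an average of such projections, can have infinite rank. We ask how far averaging can spread the spectrum when both the splitting rule and the data are arbitrary. For axis-parallel ensembles in dimension $p\ge2$, the largest possible $j$-th eigenvalue of the connection kernel has order $1/j$ up to $j=N(\log N)^{p-1}$, and order
$$\frac{N}{j^2}\Big(\log j\,\log\frac jN\Big)^{p-1}$$
from $j=N(\log N)^p$ on. In between, we determine it within a factor $(\log\log N)^{p-1}$. The upper bound rests on a compression theorem: the leaves of all the trees of a forest can be approximately assembled from one small dictionary of boxes. We then show that the largest effective sample size of a forest with $n$ observations and leaves of size at most $m$ is $m\min\{m,(\log(n/m))^{p-1}\}$, up to powers of $\log\log(n/m)$. The upper bounds hold for every data set and every way of choosing the splits.

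## 1 Introduction

Random Forests (Breiman, 2001) average regression trees that have been randomized so as to differ from one another. Each tree predicts from the few observations in one leaf. The forest uses more, because different trees give the same point different neighbors. The size of this gain measures the diversity of the ensemble.

Existing analyses quantify the gain for specific splitting rules, or for covariates with a density. Tabular data often have discrete or strongly dependent columns, and the usual splitting rules depend on the responses. It is therefore natural to ask which limits follow from the shape of the leaves alone.

### 1.1 Random Forest weights and effective sample size

Let $X_1,\dots,X_n\in[0,1]^p$, and let $\Pi$ be the random partition produced by one randomized tree. Write $A(z)$ for the leaf containing $z$, and $n(A)$ for the number of observations in $A$. The infinite forest predicts $\sum_lW_l(z)Y_l$, where
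$$W_l(z)=\mathbb E_\Pi\Big[\frac{\mathbf 1\{X_l\in A(z)\}}{n(A(z))}\Big],\qquad 0/0=0 .$$
Dagdoug, Dombry and Duchamps (2025) view the matrix $W=(W_l(X_{l'}))$ as a kernel operator. They introduce the *effective sample size*
$$N_{\rm eff}=n/\operatorname{Tr}(W^2),$$
prove that $1\le N_{\rm eff}\le n$, and observe that it varies widely across algorithms and data sets.

A single tree with leaves of size $m$ has $N_{\rm eff}=m$. How much larger can a forest of such trees make it? More generally, how large can each eigenvalue of a forest be, given only the size of its trees?

### 1.2 Contributions

- **Compression of an infinite forest.** Theorem 2 approximates all leaves by disjoint unions of boxes from one dictionary. At fixed accuracy, the dictionary has only $(\log N)^{p-1+o(1)}$ times as many boxes as a single tree.
- **The extremal spectrum.** Theorem 3 determines the largest possible eigenvalues up to constants, outside a short range of indices. One forest attains the lower bounds along the whole tail.
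- **The largest effective sample size.** Theorem 5 determines it for all $n\ge16m$, up to iterated logarithms. Consequences include a bound on the number of trees needed to approximate $W$, and a variance bound for arbitrary covariate distributions.

### 1.3 Related works

The closest statistical result is due to Lin and Jeon (2006). They consider covariates with a density bounded above and below, splits that ignore the responses, and leaves of size $m$. They bound the pointwise mean squared error from below by a multiple of $1/(m(\log n)^{p-1})$. Their proof counts potential nearest neighbors, a count that can be of order $n$ without a density (Section 4). Klusowski (2021) obtains a variance reduction of order $(\log N)^{(p-1)/2}$ for centered forests under the uniform design. Curth, Jeffares and van der Schaar (2024) study the effective number of neighbors empirically.

The connection kernel was studied by Davies and Ghahramani (2014) and Scornet (2016). Vu and Watson (2026) derive rates under an assumption of polynomial eigenvalue decay, and compress forests by spectral truncation. McCartan and Huang (2026) identify the RKHS of the limiting BART kernel with a Sobolev space of mixed smoothness. These works do not consider the extremal problem.

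A general estimate can be extracted from discrepancy theory. The factorization norm bound of Matoušek, Nikolov and Talwar (2020) implies $\lambda_j\lesssim Nj^{-2}(\log n)^{2p}$ on $n$ points. Range trees (Bentley, 1979) improve the logarithmic factor to $(\log j)^{2(p-1)}$, through Lemma 8 below. This places the end of the $1/j$ regime at or before $N(\log N)^{2(p-1)}$. We halve that exponent, which is optimal, by using the disjointness of the leaves within each tree.

Several ingredients are borrowed. Lemma 9 adapts the recursive piercing of boxes (Károlyi, 1991). Polylogarithmic branching factors are used for point–box incidences by Chan and Har-Peled (2023). Our extremal examples use randomly shifted grids (Rahimi and Recht, 2007; Arlot and Genuer, 2014) and the nets of Faure (1982), the latter in the manner of Chazelle's (1990) incidence lower bound.

### 1.4 Outline

Section 2 treats the spectrum and Section 3 the effective sample size. Section 4 gives examples and states what remains open. The proofs are in Sections 5 and 6, with one elementary lemma in the Appendix.

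### 1.5 Notation

Throughout, $p\ge2$. Constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $p$. We write $|\nu|$ for the total mass of a measure, and $|\alpha|=\sum_i\alpha_i$ for $\alpha\in\mathbb N^p$, where $0\in\mathbb N$. The eigenvalues of a nonnegative compact operator $T$ are $\lambda_1(T)\ge\lambda_2(T)\ge\cdots$, padded with zeros.

## 2 The spectrum associated with a randomized tree

### 2.1 A general framework

A *box* is a product $A=I_1(A)\times\dots\times I_p(A)$ of bounded intervals of the form $[a,a')$. Let $\Pi$ be a random finite partition of $[0,1]^p$ into hyperrectangles, with $\mathbb E_\Pi|\Pi|<\infty$. As usual, sides are half-open unless they end at $1$. Replacing each upper endpoint $1$ by $2$ turns $\Pi$ into a partition of $[0,2)^p$ into boxes, without changing it on the unit cube.

The intensity measure $\nu(\cdot)=\mathbb E_\Pi\sum_{A\in\Pi}\mathbf 1\{A\in\cdot\}$ has mass $\mathbb E_\Pi|\Pi|$ and satisfies
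$$\nu\{A:z\in A\}\le1,\qquad z\in\mathbb R^p.\tag{1}$$
We call any finite Borel measure on boxes satisfying (1) a *packing measure*.

For a probability measure $\mathrm P$ on $[0,1]^p$, consider the operators on $L^2(\mathrm P)$
$$K_0=\int\mathbf 1_A\otimes\mathbf 1_A\,\nu(\mathrm dA),\qquad K=\int_{\mathrm P(A)>0}\frac{\mathbf 1_A\otimes\mathbf 1_A}{\mathrm P(A)}\,\nu(\mathrm dA).$$
The first has trace $1$, and its kernel is the connection kernel $k_0(z,z')=\mathbb P_\Pi(A(z)=A(z'))$. The second is the Random Forest operator of Dagdoug et al. (2025). For the empirical measure $\mathrm P_n$, it has the same nonzero eigenvalues as $W$.

The law of $\Pi$ may depend on the covariates and responses in any way. In particular, the partitions of Breiman's algorithm, of Extra-Trees and of softmax trees are covered. Leaf averages and leaf sizes always refer to the full sample.

### 2.2 A dictionary for the leaves

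**Definition 1.** A finite family $\mathcal D$ of boxes is a *$\delta$-dictionary* for a measure $\nu$ on boxes if there is a measurable map $A\mapsto A^\circ\subset A$ such that each $A^\circ$ is a possibly empty disjoint union of members of $\mathcal D$, and
$$\nu\{A:z\in A\setminus A^\circ\}\le\delta,\qquad z\in\mathbb R^p.$$

For a forest, this says that the approximation removes any given point from its leaf with probability at most $\delta$.

**Theorem 2.** *Let $N\ge3$ and $0<\delta\le1/2$. Every packing measure of mass at most $N$ has a $\delta$-dictionary with*
$$|\mathcal D|\lesssim\frac N\delta\Big(\log\frac N\delta\;\log\frac{\log N}{\delta}\Big)^{p-1}.\tag{2}$$

No covariate distribution appears in this statement. Replacing $A$ by $A^\circ$ in $k_0$ gives a kernel of rank at most $|\mathcal D|$, within $2\delta$ of $k_0$ everywhere.

The same applies to the RKHS of $k_0$. A function in its unit ball has the form $\int g(A)\mathbf 1_A\,\nu(\mathrm dA)$ with $\|g\|_{L^2(\nu)}\le1$. By the Cauchy–Schwarz inequality, the replacement changes it by at most $\sqrt\delta$ in the supremum norm.

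### 2.3 The extremal eigenvalues

Let $\Lambda(N,j)$ be the supremum of $\lambda_j(K_0)$ over all $\mathrm P$ and all $\Pi$ with $\mathbb E_\Pi|\Pi|\le N$.

**Theorem 3.** *Let $N\ge64^p$ and $j_N=N(\log N)^{p-1}$.*

*i) For $1\le j\le j_N$, we have $\Lambda(N,j)\asymp1/j$.*

*ii) For $j\ge j_N$,*
$$\frac N{j^2}\Big(\log j\,\log\frac{ej}{j_N}\Big)^{p-1}\lesssim\Lambda(N,j)\lesssim\frac N{j^2}\Big(\log j\,\log\frac{ej}{N}\Big)^{p-1}.\tag{3}$$

*iii) The lower bound in (3) is attained for all $j\ge j_N$ by one forest, with $\mathrm P$ uniform and all leaf volumes in $[1/N,2^{p+1}/N]$.*

The two sides of (3) have the same order when $j\ge N(\log N)^p$, and their ratio is always $O((\log\log N)^{p-1})$. Thus neither dependence among the covariates nor adaptive splitting can raise the eigenvalues appreciably above what is possible with uniform covariates and data-independent splits.

**Corollary 4.** *Let $N\ge64^p$, and consider the pairs $(\mathrm P,\Pi)$ for which every leaf has mass at least $1/N$.*

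*i) For $j\ge j_N$, the supremum of $\lambda_j(K)/N$ over these pairs satisfies both bounds in (3).*

*ii) If the leaves also have mass at most $2/N$, then the first $|\mathcal D|$ eigenvalues of $K$ carry at least a fraction $1-2\delta$ of its trace, where $\mathcal D$ is given by Theorem 2.*

For such a forest, kernel PCA needs at most $N(\log N)^{p-1+o(1)}$ components to capture any fixed proportion of the trace.

## 3 The effective sample size

### 3.1 The gain from averaging

**Theorem 5.** *Let $m\ge1$ and $n\ge16m$ be integers, and put $L=\log(n/m)$.*

*i) Consider any points $X_1,\dots,X_n$ and any random partition $\Pi$. Suppose that, with probability at least $1/2$, the leaf containing an independent uniformly chosen observation holds at most $m$ observations. Then*
$$N_{\rm eff}\lesssim m\min\{m,(L\log L)^{p-1}\}.$$

*ii) There are $n$ distinct points and a tree ensemble, with between $1$ and $m$ observations in every leaf, such that*
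$$N_{\rm eff}\gtrsim m\min\{m,(L/\log L)^{p-1}\}.$$

Part i) involves only the median leaf size, so a minority of very large leaves does not affect it.

### 3.2 Further properties

**Number of trees and prediction variance.** Let $W^{(M)}$ be the weight matrix of a forest of $M$ independent trees. For a distribution $\mathrm P$ of test points, set
$$V=\int\sum_{l=1}^nW_l(z)^2\,\mathrm P(\mathrm dz).$$
Suppose that, given the covariates and the law of $\Pi$, the responses are uncorrelated with variance $\sigma^2$. Then $\sigma^2V$ is the integrated conditional variance of the forest.

**Corollary 6.** *Suppose that $n\ge16m$ and that every leaf holds between $m/2$ and $m$ observations.*

*i) In the Frobenius norm,*
$$\mathbb E\|W^{(M)}-W\|_F^2\lesssim\frac{(L\log L)^{p-1}}M\,\|W\|_F^2.$$

*ii) Let the $X_l$ be i.i.d. with an arbitrary law $\mathrm P$, and suppose that $m\ge(\log n)^{p+1}$ and $n\ge n_0(p)$. With probability at least $1-1/n$, every such forest satisfies*
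$$V\gtrsim\frac1{m(L\log L)^{p-1}}.$$

For these leaf sizes, the logarithmic exponent of Lin and Jeon therefore holds in integrated form with no assumption on the design.

**Growing dimension.** A weaker bound has explicit dependence on $p$.

**Proposition 7.** *If every leaf holds at most $m$ observations, then*
$$N_{\rm eff}\le m\binom{\lceil\log_2n\rceil+p}{p}^2.$$
*In particular, $N_{\rm eff}\le m\,n^{o(1)}$ whenever $p=o(\log n)$.*

## 4 Illustration and discussion

**A singular design.** Place half of the observations on a segment of slope $-1$ in $[0,1/4]^2$, and the other half on a parallel segment in $[3/4,1]^2$. The rectangle spanned by one point of each segment contains no other point of either. Every observation thus has at least $n/2$ potential nearest neighbors, so counting them gives no useful bound. However, all these rectangles contain the center of the square, and a tree can use only one of them. Lemma 9 exploits this constraint in general.

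**Oblique splits.** Take the $n=m^4$ points of $\{1,\dots,m\}\times\{1,\dots,m^3\}$. Draw a slope uniformly from $\{1,\dots,m\}$, and separate the lattice lines of this slope by parallel cuts. Each leaf holds at most $m$ points.

Write $W=W'+W''$, where $W'$ comes from the leaves with exactly $m$ points. Each tree has at most $m^3$ such leaves, and leaves of different slopes share at most one point. Hence $\|W'\|_F^2\le m^3/m+n/m^2=2m^2$. Each tree has at most $2m^2$ other nonempty leaves, so $\|W''\|_F^2\le2m^2$. It follows that $N_{\rm eff}\ge m^2/8$. On the same data, Theorem 5 limits axis-parallel forests with this leaf size to $O(m\log m\log\log m)$.

**Logarithmic dimension.** Let $p=2s$ and take the $n=4^s$ points of $\{1/4,3/4\}^p$. Group the coordinates in pairs, choose one from each pair independently, and cut the chosen coordinates at $1/2$. Then $m=2^s$, and $W$ is the $s$-th tensor power of a matrix with eigenvalues $1,\frac12,\frac12,0$. Thus $N_{\rm eff}=m(4/3)^s\ge m\,n^{1/5}$. The condition $p=o(\log n)$ in Proposition 7 cannot be relaxed to $p=O(\log n)$.

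**Remaining gaps.** We do not determine the power of $\log\log N$ in Theorem 3 for $j$ near $j_N$, nor the power of $\log L$ in Theorem 5. The exponent $p-1$ of the main logarithm is sharp in both.

## 5 Proofs related to Section 2

A *grid* is a finite set $G\subset\mathbb R$. Its *gaps* are the components of $\mathbb R\setminus G$. Its *slots* are the intervals $[g,g')$ between consecutive points of $G$. The *rounding* $I^G$ of an interval $I$ is the union of the slots contained in $I$. The grids we need are supplied by Lemma 10 in the Appendix. All constructions below compare endpoints with finitely many numbers, so they are measurable.

We begin with a weighted form of the range tree.

**Lemma 8.** *Let $\nu$ be any finite measure on boxes, let $\theta>0$, and put $x=|\nu|/\theta$. Then $\nu$ has a $\theta$-dictionary of size $\lesssim x\log^{2(p-1)}(2+x)$.*

**Proof.** For each $i<p$, Lemma 10 ii) gives a grid $G_i$ with at most $2px$ points such that
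$$\nu\{A:u\in I_i(A)\setminus I_i(A)^{G_i}\}\le\theta/p,\qquad u\in\mathbb R.$$
Let $h\ge1$ be the least integer with $2^{h-1}\ge2px$, so that $h\lesssim\log(2+x)$. Group the slots of $G_i$ into dyadic blocks of $1,2,\dots,2^{h-1}$ consecutive slots. A point lies in at most $h$ blocks, and each rounding is a disjoint union of at most $2h$ blocks.

Call a product of $p-1$ blocks, one in each coordinate $i<p$, a *column*. The set $\prod_{i<p}I_i(A)^{G_i}$ is then a disjoint union of at most $(2h)^{p-1}$ columns, which we say $A$ *uses*. If $\nu_Q$ is the restriction of $\nu$ to the boxes using $Q$, then $\sum_Q|\nu_Q|\le(2h)^{p-1}|\nu|$.

Apply Lemma 10 ii) to the last sides under $\nu_Q$, with tolerance $\theta/(ph^{p-1})$, to obtain a grid $G_Q$. Let $\mathcal D$ consist of the products of a column $Q$ with a slot of $G_Q$. Then
$$|\mathcal D|\le\sum_Q\frac{2ph^{p-1}|\nu_Q|}\theta\lesssim xh^{2(p-1)}.$$
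Let $A^\circ$ be the union of the sets $Q\times I_p(A)^{G_Q}$ over the columns used by $A$.

Fix $z$. The boxes that lose $z$ in one of the first $p-1$ roundings have mass at most $(p-1)\theta/p$. At most $h^{p-1}$ columns contain $(z_1,\dots,z_{p-1})$, so the boxes that lose $z$ in the last rounding have mass at most $\theta/p$. ∎

Applied directly to a forest, this lemma costs $(\log N)^{2(p-1)}$. We will instead apply it to measures of polylogarithmic mass, obtained from the following decomposition.

**Lemma 9.** *Let $b\ge2$, $h\ge0$ and $0\le r\le p$ be integers, and let $\nu$ be a measure on boxes with $|\nu|\le b^h$. The boxes can be divided into finitely many Borel classes $\gamma$, with restrictions $\nu_\gamma$ of $\nu$ and Borel regions $R_\gamma\subset\mathbb R^p$, such that:*

*(a) every box of class $\gamma$ lies in $R_\gamma$, and each point lies in at most $\binom{h+r}r$ regions;*

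*(b) for each $\gamma$, either $|\nu_\gamma|\le1$, or some set of at most $(b-1)^r$ points of $\mathbb R^r$ meets $I_1(A)\times\dots\times I_r(A)$ for every $A$ in the class.*

**Proof.** We use induction on $h+r$. If $h=0$ or $r=0$, take one class with region $\mathbb R^p$.

Otherwise, apply Lemma 10 i) to the lower endpoints of the sides $I_r(A)$, with tolerance $b^{h-1}$. This gives a grid $G$ with at most $b-1$ points. To the boxes whose $r$-th side meets $G$, apply the case $(h,r-1)$, and take the product of each resulting piercing set with $G$.

Every other box has its $r$-th side inside a gap $\Gamma$. The boxes belonging to a given gap have mass at most $b^{h-1}$. Apply the case $(h-1,r)$ to them, and intersect the resulting regions with $\{z:z_r\in\Gamma\}$.

The gaps are disjoint, so a point lies in at most $\binom{h+r-1}{r-1}+\binom{h+r-1}r=\binom{h+r}r$ regions. ∎

**Proof of Theorem 2.** Set
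$$t=\log\frac{\log N}\delta>\frac34,\qquad b=\lceil e^t\rceil,\qquad h=\lceil\log_bN\rceil,\qquad H=(h+1)^{p-1},\qquad B=b^{p-1}.$$

**Step 1: localization.** Apply Lemma 9 with $r=p-1$. Each point lies in at most $H$ regions. Moreover, every class satisfies
$$\nu_\gamma\{A:u\in I_p(A)\}\le B,\qquad u\in\mathbb R.\tag{4}$$
This is clear if $|\nu_\gamma|\le1$. Otherwise, each box counted in (4) contains one of at most $B$ points with last coordinate $u$, and (1) applies.

**Step 2: cutting the last coordinate.** Fix $\gamma$. Apply Lemma 10 i), with tolerance $B$, to the lower endpoints of the last sides under $\nu_\gamma$. The resulting grid $G$ has at most $|\nu_\gamma|/B$ points. It divides $\mathbb R$ into intervals $S=[g,g')$, including the unbounded ones. Let $\nu_{\gamma,S}$ be the image of $\nu_\gamma$ under $A\mapsto A\cap\{z_p\in S\}$, with empty intersections discarded.

A side meeting $S$ either contains $g$ or has its lower endpoint in $(g,g')$. The number of intervals $S$ that a side meets is at most one plus the number of grid points it contains. By (4),
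$$|\nu_{\gamma,S}|\le2B,\qquad\sum_S|\nu_{\gamma,S}|\le|\nu_\gamma|+B|G|\le2|\nu_\gamma|.\tag{5}$$

**Step 3: assembling the dictionary.** Apply Lemma 8 to each $\nu_{\gamma,S}$ with $\theta=\delta/H$. Let $\mathcal D$ be the union of the dictionaries, and let $A^\circ$ be the union of the approximations of the pieces of $A$.

A point $z$ is affected only by the pairs with $z\in R_\gamma$ and $z_p\in S$. There are at most $H$ of these, so $\mathcal D$ is a $\delta$-dictionary. By (5),
$$|\mathcal D|\lesssim\frac{NH}\delta\log^{2(p-1)}\Big(2+\frac{2BH}\delta\Big).$$
Each of $b$, $h+1$ and $1/\delta$ is $O(e^t)$, so the logarithm is $O(t)$. Also,
$$h+1\le2+\frac{\log N}t\le\frac{3\log(N/\delta)}t.$$
Hence $|\mathcal D|\lesssim(N/\delta)\,(t\log(N/\delta))^{p-1}$, which is (2). ∎

We record how a dictionary controls eigenvalues. Let $\nu$ have a $\delta$-dictionary of size $J$, and put $T=\int\mathbf 1_A\otimes\mathbf 1_A\,\nu(\mathrm dA)$ on $L^2(\mathrm P)$. The span $F$ of the indicators of the dictionary has dimension at most $J$ and contains every $\mathbf 1_{A^\circ}$. By the variational principle for sums of eigenvalues,
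$$\sum_{j>J}\lambda_j(T)\le\int\operatorname{dist}(\mathbf 1_A,F)^2\,\nu(\mathrm dA)\le\int\mathrm P(A\setminus A^\circ)\,\nu(\mathrm dA)\le\delta.\tag{6}$$

**Proof of Theorem 3.**

**Step 1: upper bounds.** Since $\operatorname{Tr}K_0=1$, we always have $\lambda_j(K_0)\le1/j$. For $j\ge N$, put
$$\Phi=\Big(\log j\,\log\frac{ej}N\Big)^{p-1},\qquad\delta=\frac{C_1N\Phi}j,$$
with $C_1\ge1$ a large constant. We claim that $\lambda_j(K_0)\le2\delta/j$. If $\delta>1/2$, this follows from the trace bound.

Otherwise, note that $\Phi\ge\log N\ge1$, so that $N/\delta\le j$ and $(\log N)/\delta\le j/N$. Theorem 2 gives a $\delta$-dictionary of size $J\lesssim N\Phi/\delta=j/C_1$. For $C_1$ large enough, $J\le j/2$, and the claim follows from (6).

**Step 2: the extremal forest.** Choose the integer $s\ge4p$ such that $N/2<N_0:=2^{s+2p}\le N$. Draw $\alpha$ uniformly from
$$\mathcal S=\{\alpha\in\mathbb N^p:|\alpha|=s\},$$
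and put $d_i=2^{\alpha_i+2}$. With independent uniform variables $U_i\in(0,1)$, cut coordinate $i$ at the points $(U_i+l)/d_i$, $1\le l\le d_i-2$.

The resulting product partition is that of a decision tree. Its sides have lengths in $[1/d_i,2/d_i]$, so its leaves have the volumes stated in iii), and there are at most $N$ of them. Take $\mathrm P$ uniform.

On $E=[1/4,3/4)^p$, we have $k_0(z,z')=\kappa(z-z')$, where
$$\kappa(u)=\frac1{|\mathcal S|}\sum_{\alpha\in\mathcal S}\prod_{i=1}^p(1-d_i|u_i|)_+.$$
Let $T$ be convolution with $\kappa$ on the torus $(\mathbb R/\mathbb Z)^p$. Its eigenvalues are
$$\hat\kappa(\xi)=\frac1{|\mathcal S|N_0}\sum_{\alpha\in\mathcal S}\prod_{i=1}^p\frac{\sin^2(\pi\xi_i/d_i)}{(\pi\xi_i/d_i)^2}\ge0,\qquad\xi\in\mathbb Z^p.\tag{7}$$

The torus is the disjoint union of $2^p$ translates $E'$ of $E$. Since $T\ge0$,
$$\langle Tf,f\rangle\le2^p\sum_{E'}\langle T(f\mathbf 1_{E'}),f\mathbf 1_{E'}\rangle.$$
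The compression of $T$ to each $E'$ is unitarily equivalent to the compression of $K_0$ to $E$. The min–max principle therefore gives
$$\lambda_{2^pj}(T)\le2^p\lambda_j(K_0).\tag{8}$$

**Step 3: counting frequencies.** Fix an integer $t\ge1$. There are $\gtrsim(s+t)^{p-1}$ vectors $\beta\in\mathbb N^p$ with $|\beta|=s+t$ and $\min_i\beta_i\ge(s+t)/(2p)$. For each of them, the set $\mathcal S_\beta=\{\alpha\in\mathcal S:\alpha\le\beta\}$ is nonempty, and
$$|\mathcal S_\beta|\gtrsim(s\wedge t)^{p-1}.\tag{9}$$
Indeed, the point $\alpha^*=s\beta/(s+t)$ satisfies $\alpha_i^*\ge s/(2p)$ and $\beta_i-\alpha_i^*\ge t/(2p)$. Any integers $\alpha_i$, $i<p$, within $(s\wedge t)/(2p^2)$ of $\alpha_i^*$ therefore extend to an element of $\mathcal S_\beta$. When $s\wedge t$ is bounded, nonemptiness suffices for (9).

The frequency sets
$$Z_\beta=\mathbb Z^p\cap\prod_i[2^{\beta_i+2},2^{\beta_i+3})$$
are disjoint and have $N_02^t$ elements each. For $\alpha\in\mathcal S_\beta$, the set $Z_\beta$ consists of whole periods of $\prod_i\sin^2(\pi\xi_i/d_i)$, so this product has mean $2^{-p}$ on $Z_\beta$. Its average over $\alpha\in\mathcal S_\beta$ has the same mean and takes values in $[0,1]$. That average is thus at least $2^{-p-1}$ on a fraction at least $2^{-p-1}$ of $Z_\beta$.

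For $\xi\in Z_\beta$ and $\alpha\in\mathcal S_\beta$, the product of the denominators in (7) is $O(4^t)$. Using (9) and $|\mathcal S|\lesssim s^{p-1}$, we find a constant $c_1>0$ such that
$$\lambda_{j'}(T)\gtrsim\frac1{N4^t}\Big(\frac{s\wedge t}s\Big)^{p-1}\quad\text{whenever}\quad j'\le c_1N2^t(s+t)^{p-1}.\tag{10}$$

**Step 4: conclusion.** Given $j\ge j_N$, take the least $t\ge1$ for which (10) applies to $j'=2^pj$. Then $j\asymp N2^t(s+t)^{p-1}$. This follows from minimality if $t>1$, and from $j\ge j_N$ if $t=1$. In particular, $\log j\lesssim s+t$ and $\log(ej/j_N)\lesssim t$.

Since $(s+t)(s\wedge t)\ge st$, inequalities (8) and (10) yield
$$\lambda_j(K_0)\gtrsim\frac N{j^2}(s+t)^{2(p-1)}\Big(\frac{s\wedge t}s\Big)^{p-1}\ge\frac N{j^2}\big((s+t)t\big)^{p-1}.$$
This proves ii) and iii).

For the lower bound in i), suppose first that $j_{64^p}\le j\le j_N$. Choose the real number $N'\in[64^p,N]$ with $j_{N'}=j$. Then $\Lambda(N,j)\ge\Lambda(N',j)\gtrsim1/j$ by ii). For smaller $j$, monotonicity gives $\Lambda(N,j)\ge\Lambda(64^p,\lceil j_{64^p}\rceil)\gtrsim1$. ∎

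**Proof of Corollary 4.** The assumption gives $|\Pi|\le N$ and $K\le NK_0$ as operators. The forest of Theorem 3 iii) satisfies the assumption and has $K\ge2^{-p-1}NK_0$. This proves i). For ii), we have $\operatorname{Tr}K=\mathbb E_\Pi|\Pi|\ge N/2$, while (6) bounds the sum of the remaining eigenvalues by $N\delta$. ∎

## 6 Proofs related to Section 3

In this section the operators act on $L^2(\mathrm P_n)$, so that $\operatorname{Tr}K^2=\operatorname{Tr}W^2$.

**Proof of Theorem 5 i).** The average diagonal entry of $W$ is at least $1/(2m)$. Hence $\operatorname{Tr}W^2\ge n/(4m^2)$, that is, $N_{\rm eff}\le4m^2$.

For the other bound, let $\nu_u$, $u\ge1$, be the restriction of $\nu$ to the boxes with $2^{-u}m<n(A)\le2^{1-u}m$. Put $w_u=\int\mathrm P_n(A)\,\nu_u(\mathrm dA)\le1$. The hypothesis says that $\sum_uw_u\ge1/2$. Since $\sum_u1/(4u^2)<1/2$, some $u$ satisfies $w_u\ge1/(4u^2)$. Fix this $u$, and set
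$$N=\frac{2^un}m,\qquad\delta=\frac1{8u^2},\qquad T=\int\mathbf 1_A\otimes\mathbf 1_A\,\nu_u(\mathrm dA).$$
Then $\nu_u$ is a packing measure of mass at most $N$. Moreover, $K\ge(N/2)T$ and $\operatorname{Tr}T=w_u\ge2\delta$.

We have $\log(N/\delta)\lesssim uL$ and $\log((\log N)/\delta)\lesssim u\log L$. Theorem 2 thus provides a $\delta$-dictionary for $\nu_u$ of size
$$J\lesssim Nu^{2p}(L\log L)^{p-1}.$$
By (6), the first $J$ eigenvalues of $T$ sum to at least $\delta$. The Cauchy–Schwarz inequality gives
$$\operatorname{Tr}K^2\ge\frac{N^2\delta^2}{4J}\gtrsim\frac{2^u}{u^{2p+4}}\cdot\frac n{m(L\log L)^{p-1}}.$$
The first factor on the right is bounded below uniformly in $u$. ∎

**Proof of Theorem 5 ii).** Put $\tau=\min\{m,L^{p-1}\}$. A single tree with $\lceil n/m\rceil$ nonempty leaves has $N_{\rm eff}\ge m/2$, so we may assume that $\tau$ exceeds a large constant. Choose a prime $q\in[\tau/2,\tau]$, so that $q\ge p$, and set
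$$v=\lfloor m/q\rfloor,\qquad s=\Big\lfloor\frac L{2\log q}\Big\rfloor.$$
Then $m/2\le vq\le m$, $s\gtrsim L/\log L$ and $q^s\le\sqrt{n/m}$.

For each polynomial $f$ over $\mathbb F_q$ of degree at most $s$, and each $1\le i\le p$, write
$$f(y)=\sum_{l=0}^sf_{i,l}(y-i)^l,\qquad x_i(f)=\sum_{l=0}^sf_{i,l}\,q^{-l-1},$$
identifying $\mathbb F_q$ with $\{0,\dots,q-1\}$. Place a cluster of $v$ distinct observations in the cube $x(f)+[0,q^{-s-1})^p$. This configuration has $n_1=vq^{s+1}\le\sqrt{nm}$ points.

For $\alpha\in\mathbb N^p$ with $|\alpha|=s$, take the regular partition with mesh $q^{-\alpha_i}$ in coordinate $i$, and let $W_\alpha$ be its weight matrix. The clusters of $f$ and $f'$ share a leaf exactly when $\prod_i(y-i)^{\alpha_i}$ divides $f-f'$. Each of the $q^s$ leaves therefore holds exactly $q$ clusters.

If $\alpha\ne\alpha'$, the least common multiple of the two divisors has degree greater than $s$. A leaf of one partition and a leaf of the other thus share at most one cluster. Summing over such pairs of leaves,
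$$\operatorname{Tr}(W_\alpha W_{\alpha'})=\sum_{A,A'}\frac{n(A\cap A')^2}{n(A)n(A')}=q^{s-1},\qquad\text{while}\qquad\operatorname{Tr}W_\alpha^2=q^s.$$
The uniform mixture of these $M=\binom{s+p-1}{p-1}$ partitions has squared Frobenius norm at most $q^s(1/M+1/q)$.

Now place $\lfloor n/n_1\rfloor$ rescaled copies of this configuration and its forest in consecutive slabs along the first axis. Put any remaining observations in a last slab, divided deterministically into at most $2\sqrt{n/m}$ nonempty leaves of size at most $m$. The resulting matrix $W$ is block diagonal, and
$$\frac m{N_{\rm eff}}=\frac mn\operatorname{Tr}W^2\le2\Big(\frac1M+\frac1q+e^{-L/2}\Big).$$
The claim follows from $M\gtrsim(L/\log L)^{p-1}$, $q\ge\tau/2$ and $e^{L/2}\gtrsim\tau$. ∎

**Proof of Corollary 6.** The weight matrix of a single tree is an orthogonal projection. Hence
$$\mathbb E\|W^{(M)}-W\|_F^2=\frac{\operatorname{Tr}W-\operatorname{Tr}W^2}M\le\frac{2n}{mM}=\frac{2N_{\rm eff}}{mM}\|W\|_F^2,$$
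and i) follows from Theorem 5.

For ii), we use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $S(\cdot)$, with probability at least $1-\eta$, every member $R$ satisfies
$$\mathrm P_n(R)-\mathrm P(R)\le2\sqrt{\mathrm P_n(R)\,\frac{\log S(2n)+\log(4/\eta)}n}.$$
For boxes, $S(2n)\le(2n+1)^{2p}$. Thus, with probability at least $1-1/n$, all boxes satisfy $\mathrm P_n(R)\le2\mathrm P(R)+C(\log n)/n$.

Expanding the squared weights gives
$$nV=\iint\frac{\mathrm P(A\cap A')\,\mathrm P_n(A\cap A')}{\mathrm P_n(A)\,\mathrm P_n(A')}\,\nu(\mathrm dA)\,\nu(\mathrm dA').$$
The same expression with $\mathrm P_n$ in place of $\mathrm P$ equals $\operatorname{Tr}W^2$. Since $\iint\mathrm P_n(A\cap A')\,\mathrm d\nu\,\mathrm d\nu=1$ and $\mathrm P_n(A)\ge m/(2n)$, we obtain
$$\frac1{N_{\rm eff}}\le2V+\frac{4C\log n}{m^2}.$$
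The last term is at most $4C/(m(\log n)^p)$. For large $n$, this is less than half the lower bound on $1/N_{\rm eff}$ from Theorem 5. ∎

**Proof of Proposition 7.** Restrict $\nu$ to the leaves containing an observation. Its mass is then at most $n\le2^h$, where $h=\lceil\log_2n\rceil$. Apply Lemma 9 with $b=2$ and $r=p$, and put $H=\binom{h+p}p$. Each class has mass at most $1$, either directly or by (1), because its boxes share a point.

Set $w_\gamma=\int\mathrm P_n(A)\,\nu_\gamma(\mathrm dA)$ and $r_\gamma=\mathrm P_n(R_\gamma)$, omitting the classes with $w_\gamma=0$. Then
$$w_\gamma\le m/n,\qquad\sum_\gamma w_\gamma=1,\qquad\sum_\gamma r_\gamma\le H.$$
The contribution of class $\gamma$ to the kernel of $K$ is nonnegative, is supported on $R_\gamma\times R_\gamma$, and has integral $w_\gamma$. By the Cauchy–Schwarz and Hölder inequalities,
$$\operatorname{Tr}K^2\ge\sum_\gamma\frac{w_\gamma^2}{r_\gamma^2}\ge\frac nm\sum_\gamma\frac{w_\gamma^3}{r_\gamma^2}\ge\frac nm\cdot\frac{(\sum_\gamma w_\gamma)^3}{(\sum_\gamma r_\gamma)^2}\ge\frac n{mH^2}.$$
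Finally, $\log H\le p\log(e(h+p)/p)=o(h)$ when $p=o(h)$. ∎

## Appendix: Quantile grids

**Lemma 10.** *Let $\theta>0$.*

*i) For a nonzero finite measure $\rho$ on $\mathbb R$, there is a grid with fewer than $|\rho|/\theta$ points whose gaps all have mass at most $\theta$. For $\rho=0$, the empty grid is used.*

*ii) For a finite measure $\omega$ on intervals $[a,a')$, there is a grid $G$ with at most $2|\omega|/\theta$ points such that $\omega\{I:u\in I\setminus I^G\}\le\theta$ for every $u\in\mathbb R$.*

**Proof.** For i), take the points $g_l=\min\{u:\rho((-\infty,u])\ge l\theta\}$ for the integers $1\le l<|\rho|/\theta$. The inequalities $\rho((-\infty,g_l))\le l\theta\le\rho((-\infty,g_l])$ bound the mass of each gap by $\theta$.

For ii), apply i) to the sum $\rho$ of the images of $\omega$ under the two endpoint maps. Fix $u$, and let $g\le u<g'$ be its neighbors in $G\cup\{\pm\infty\}$. If $u\in I$ and neither endpoint of $I$ lies in $(g,g')$, then $[g,g')$ is a slot contained in $I$, so $u\in I^G$. The intervals with $u\in I\setminus I^G$ therefore have mass at most $\rho((g,g'))\le\theta$. ∎
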